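# Diversifying Privacy at Risk: Bridging Individual and Collective Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate differential privacy and privacy at risk bound the probability that one given person suffers a large privacy loss. They allow these losses to occur together, so a data steward may face every claim for compensation at once.

We prove that this collective risk can always be removed, and we determine the price. Take any mechanism on $n$ records whose privacy at risk, at a constant level, is small compared with $1/n$, even if only on average over the data. It can be simulated on $O(n\ln(1/\delta)/\epsilon)$ records so that, on every dataset and for every $r$, the probability that $r$ or more people lose more than $\epsilon$ is at most $\delta^r$. For small $\delta$ the factor $\ln(1/\delta)/\epsilon$ is optimal, even when the original mechanism is already $(\epsilon,\delta)$-differentially private.

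We also give efficient constructions for the Gaussian mechanism and for adaptive composition. As an application, we obtain the optimal trade-off, up to constants, between the data that a steward collects and the compensation budget that she holds.

## 1 Introduction

Dwork et al. (2006) relax differential privacy by a parameter $\delta$ that is commonly read as a probability of failure. Dandekar, Basu and Bressan (2020) treat such failure as a financial risk. Their *privacy at risk* is the probability, over both the noise and the data, that the privacy loss exceeds $\epsilon$. They attach a compensation to each level of loss. The budget of a data steward is then the expected compensation of one stakeholder times the number of stakeholders.

An expected claim is a safe basis for a budget only if claims do not arrive together, and no per-person risk bound ensures this. One mechanism publishes each record independently with probability $\delta$. Another publishes the whole dataset with probability $\delta$. The two have the same parameters. Standard mechanisms also fail collectively: when Gaussian noise is added to a count, one extreme draw gives a large loss to everyone who was counted. Pure differential privacy excludes such events, but many tasks cannot be solved under it. We therefore ask whether some task forces the steward to carry collective risk. We answer in three parts.

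Firstly, no task does. Theorem 10 turns an arbitrary mechanism into one that satisfies, on every dataset,
$$\mathbb P[\text{at least } r \text{ people lose more than } \epsilon]\le\delta^r\qquad\text{for all } r\ge1 .$$
If the original mechanism has small privacy at risk under the data-generation distribution, the new one has nearly the same output law. It uses $O(\ln(1/\delta)/\epsilon)$ times as many records and does not need to know that distribution.

Secondly, this price is optimal (Theorem 14). The result also cannot be obtained by strengthening the usual parameters. Differential privacy implies the displayed bound at $r=n$ only if its second parameter is at most $\delta^n$, and we show that this can require $\Omega(n^2)$ records.

Thirdly, two common cases admit efficient solutions, under a form of the guarantee that survives post-processing. For the Gaussian mechanism, the price is a constant factor in the noise and no additional data (Theorem 12). For $k$ adaptively chosen mechanisms, such as Laplace mechanisms, we keep the $\sqrt k$ growth of advanced composition (Theorem 7).

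The general construction is a statement about sample complexity. It takes exponential time and uses the output densities of the original mechanism.

## 2 Background

Records and outputs lie in standard Borel spaces. A dataset $x$ has $m$ slots, each of which holds a record or is blank. We write $x^{-i}$ for $x$ with slot $i$ blanked, and $x^{-R}$ when a set $R$ of slots is blanked. The density of $\mathcal M(x)$ is $p_x$, taken with respect to any measure that dominates the finitely many laws being compared.

**Definition 1 [Differential Privacy.]** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\mathbb P[\mathcal M(x)\in Z]\le e^\epsilon\,\mathbb P[\mathcal M(x')\in Z]+\delta$ for all events $Z$ and all neighbours $x,x'$. Under *replacement*, neighbours differ in one record. Under *blanking*, one is obtained from the other by blanking a slot.

**Definition 2 [Privacy at Risk (Dandekar et al., 2020).]** Let $\mathcal G$ be a product distribution on $n$ records. Draw $X\sim\mathcal G$ and $Y\sim\mathcal M(X)$, and let $X^{(i)}$ be $X$ with its $i$th record redrawn. The mechanism has $(\epsilon_0,\gamma)$-privacy at risk under $\mathcal G$ if, for every $i$,
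$$\mathbb P\left[\left|\ln\frac{p_X(Y)}{p_{X^{(i)}}(Y)}\right|>\epsilon_0\right]\le\gamma .$$

Here we evaluate the loss at the realised output. We need only a weaker quantity, the *total risk* at level $\epsilon_0$:
$$\Gamma(\mathcal G)\triangleq\sum_{i=1}^n\mathbb E\int\big(p_X-e^{\epsilon_0}p_{X^{(i)}}\big)_+ .$$
Privacy at risk gives $\Gamma(\mathcal G)\le n\gamma$. Under replacement, $(\epsilon_0,\delta_0)$-differential privacy gives $\Gamma(\mathcal G)\le n\delta_0$ for every $\mathcal G$. We write $\mathcal M(\mathcal G)$ for the law of $Y$.

**Definition 3 [Exposure.]** For a dataset $x$ and $Y\sim\mathcal M(x)$, the privacy loss of person $i$ is $\mathcal C_i\triangleq\ln\big(p_x(Y)/p_{x^{-i}}(Y)\big)$. The set of *exposed* people is $V\triangleq\{i:\mathcal C_i>\epsilon\}$.

In all theorems and corollaries, the target parameters satisfy $0<3\delta\le\epsilon\le1$. We write $\lambda\triangleq\ln(1/\delta)$, so that $\lambda>1$.

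## 3 Diversified Privacy at Risk: A Joint Quantification of Failures

Bounds on the probability of exposure need not survive post-processing (Meiser, 2018). We therefore allow the set of unprotected people to depend on hidden randomness.

**Definition 4 [Failure Set.]** A random set $F\subseteq[m]$, generated jointly with $Y\sim\mathcal M(x)$, is an $\epsilon$-failure set if, for all $i$ and $Z$,
$$\mathbb P[Y\in Z,\ i\notin F]\le e^\epsilon\,\mathbb P[\mathcal M(x^{-i})\in Z].$$

Equivalently,
$$\mathbb P[i\in F\mid Y]\ge(1-e^{\epsilon-\mathcal C_i})_+ .\tag{1}$$
Thus $V$ is always a failure set. Taking equality in (1) shows that $(\epsilon,\delta)$-differential privacy under blanking provides a failure set with $\mathbb P[i\in F]\le\delta$ for each $i$.

Call a random set $F$ *$\delta$-spread* if $\mathbb P[S\subseteq F]\le\delta^{|S|}$ for every $S$. Independent failures have this property.

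**Definition 5 [Diversified Privacy at Risk.]** A mechanism is *$(\epsilon,\delta)$-diversified* if, on every dataset $x$:

- (D1) $p_{x^{-i}}\le e^\epsilon p_x$ for every $i$;
- (D2) there is a $\delta$-spread $\epsilon$-failure set.

Such a mechanism is $(\epsilon,\delta)$-differentially private under blanking and $(2\epsilon,\delta)$-differentially private under replacement. By (D1), no loss falls below $-\epsilon$. The case $\delta=0$ is pure differential privacy.

We use two facts about spread sets. Expanding $z^{|F\cap S|}=\sum_{T\subseteq F\cap S}(z-1)^{|T|}$ gives
$$\mathbb E\,z^{|F\cap S|}\le(1+\delta(z-1))^{|S|}\qquad(z\ge1).\tag{2}$$
Next, if $F_1$ is $\delta_1$-spread and $F_2$ is $\delta_2$-spread conditionally on $F_1$, then
$$\mathbb P[S\subseteq F_1\cup F_2]\le\sum_{T\subseteq S}\delta_1^{|T|}\delta_2^{|S\setminus T|}=(\delta_1+\delta_2)^{|S|}.\tag{3}$$

**The Gaussian mechanism is not diversified.** Apply it to a count of $m$ identical records. All losses are equal, and they exceed $\epsilon+\ln2$ with a probability $\tau>0$ that does not depend on $m$. By (1) and Jensen's inequality, every failure set has $\mathbb E\,2^{|F|}\ge\tau2^{m/2}$. For large $m$ this contradicts (2) whenever $\delta\le1/3$, at any fixed noise scale.

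### 3.1 Composition theorem

Our efficient constructions give each record a tiny, independent chance of having a large influence. An extreme output is then better explained by a few such records than by the presence of everyone else. The next lemma turns this into a guarantee.

**Lemma 6.** Let $A$ be a $\theta$-spread set generated jointly with $Y\sim\mathcal M(x)$, where $0<\theta\le1$. Suppose that, for all $i$ and $Z$,
$$\mathbb P[Y\in Z,\ i\notin A]\le e^\epsilon\,\mathbb P[\mathcal M(x^{-i})\in Z]+\tfrac12\,\mathbb P[Y\in Z,\ i\in A].\tag{4}$$
Then there is a $2\theta^{1/4}$-spread $\epsilon$-failure set.

*Proof.* Let $a_i=\mathbb P[i\in A\mid Y]$. Condition (4) says that $(1-\frac32a_i)p_x\le e^\epsilon p_{x^{-i}}$. Let $A'$ be a conditionally independent copy of $A$ given $Y$, and put
$$F=A\cup A'\cup\{i:a_i\ge\tfrac12\}.$$
If $a_i<\frac12$, then $\mathbb P[i\notin F\mid Y]=(1-a_i)^2\le1-\frac32a_i$. Otherwise this probability is zero. Hence $F$ is a failure set.

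Fix $S$, and let $N=|A\cap S|$ and $N'=|A'\cap S|$. Then $|F\cap S|\le N+N'+2\,\mathbb E[N\mid Y]$. By convexity and (2),
$$\mathbb E\,\theta^{-|F\cap S|/4}\le\mathbb E\,\theta^{-N}\le2^{|S|}.$$
Markov's inequality gives $\mathbb P[S\subseteq F]\le(2\theta^{1/4})^{|S|}$. ∎

**Theorem 7.** Let $\theta=\delta^4/32$. Let $\mathcal M_1,\dots,\mathcal M_k$ be adaptively chosen $(\epsilon_1,\delta_1)$-diversified mechanisms with $k\delta_1\le\theta$. Put
$$\kappa=k(e^{\epsilon_1}-1)^2,\qquad W=1+\ln(1/\theta)+\kappa/2 .$$
Draw, once, independent secret rates $\pi_i$, equal to $1$ with probability $\theta$, to $1/W$ with probability $\epsilon/2$, and to $0$ otherwise. In round $t$, keep each slot $i$ independently with probability $\pi_i$, blank the rest, and run $\mathcal M_t$. The transcript of the $k$ outputs is $(\epsilon,\delta)$-diversified.

*Proof.* Let $F_t$ be the failure set of round $t$, and let $A=\{i:\pi_i=1\}\cup\bigcup_tF_t$. By (3), $A$ is $2\theta$-spread. Since $2(2\theta)^{1/4}=\delta$, it suffices to check (4) and (D1).

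Fix $i$, a transcript $y$, and all sampling decisions for the other slots. Let $p_t$ and $q_t$ be the densities of $y_t$ when slot $i$ is kept and blanked, respectively. By (D1) for $\mathcal M_t$, we can write
$$\min(p_t,e^{\epsilon_1}q_t)=(1+b_t)q_t,\qquad e^{-\epsilon_1}\le1+b_t\le e^{\epsilon_1}.$$
Define $\ell(\pi)=\prod_tq_t(1+\pi b_t)$. Given $\pi_i=\pi$, the density of $y$ is at least $\ell(\pi)$, and its density jointly with the event $i\notin\bigcup_tF_t$ is at most $\ell(\pi)$. Under $x^{-i}$, the density of $y$ is $\ell(0)$.

The function $\psi(\pi)=\sum_t\ln(1+\pi b_t)$ satisfies $-\kappa\le\psi''\le0$ on $[0,1]$. With $s=\psi'(0)$, this gives $\psi(1/W)\le s/W$ and $\psi(1)\ge s-\kappa/2$. If $s\le W$, then $\ell(1/W)\le e\,\ell(0)$. If $s>W$, then $\psi(1)-\psi(1/W)\ge W-1-\kappa/2$, so $\ell(1/W)\le\theta\ell(1)$.

The density of $y$ jointly with $i\notin A$ is therefore at most
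$$(1-\tfrac\epsilon2)\ell(0)+\tfrac\epsilon2\big(e\,\ell(0)+\theta\ell(1)\big)\le e^\epsilon\ell(0)+\tfrac12\theta\ell(1).$$
Its density jointly with $i\in A$ is at least $\theta\ell(1)$. Averaging over the other slots proves (4). Finally, (D1) holds because $\mathbb P[\pi_i=0]=1-\epsilon/2-\theta\ge e^{-\epsilon}$. ∎

**Result for the Laplace mechanism.** Answer $k\ge\lambda$ counting queries by Laplace mechanisms with $\epsilon_1=\sqrt{\lambda/k}$. Then $W=O(\lambda)$. After division by the sampling probability, each answer carries Laplace noise of scale $O(\sqrt{k\lambda}/\epsilon)$, as in advanced composition (Dwork, Rothblum and Vadhan, 2010). It also carries a sampling error with standard deviation $O(\sqrt{m\lambda/\epsilon})$.

### 3.2 Convexity, post-processing and reconstruction

**Lemma 8.** The class of $(\epsilon,\delta)$-diversified mechanisms is closed under post-processing and under mixtures with data-independent weights. Under adaptive composition without sampling, both parameters add.

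*Proof.* For post-processing, keep the same failure set. For a mixture, use the failure set of the selected component. For composition, take the union of the failure sets, multiply the density bounds and apply (3). Condition (D1) passes through all three operations in the same way. ∎

The definition also rules out mass reconstruction. Under $(\epsilon,\delta)$-differential privacy alone, the probability in the next lemma can be $\delta$ for every $r$.

**Lemma 9.** Let $\mathcal M$ be $(\epsilon,\delta)$-diversified. Let $r$ records $X_i$, $i\in S$, be independent, and let the other slots be fixed. For each $i\in S$, an adversary names a set $Z_i(Y)$ whose probability under the law of $X_i$ is at most $\nu$. Then
$$\mathbb P[X_i\in Z_i(Y)\text{ for all }i\in S]\le\big(2\sqrt\delta+2e^\epsilon\nu\big)^r .$$

*Proof.* Let $a_r$ be the supremum of this probability over all such experiments, with $a_0=1$. We have $\mathbb P[|F\cap S|>r/2]\le(2\sqrt\delta)^r$. Outside this event, $1\le\frac2r\sum_{i\in S}\mathbf 1[i\notin F]$.

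Blanking slot $i$ makes $X_i$ independent of the output and the other records. By Definition 4, success together with $i\notin F$ thus has probability at most $e^\epsilon\nu a_{r-1}$. Hence $a_r\le(2\sqrt\delta)^r+2e^\epsilon\nu a_{r-1}$, and the claim follows by induction. ∎

## 4 Diversifying an Arbitrary Mechanism

Let $\mathcal M$ take $n$ records. Arrange $m=nL$ slots in $n$ blocks of size $L$. For a dataset $x$ without blanks, let $\mathcal G_x$ be the product distribution that draws one record uniformly from each block. Theorem 10 is our main result. Appendix A contains its proof.

**Theorem 10.** Let $\epsilon_0\ge0$, and let $L\ge40e^{\epsilon_0}\ln(1/\delta)/\epsilon$ be an integer. For every mechanism $\mathcal M$ on $n$ records there is a mechanism $\mathcal M^*$ on $nL$ slots, with one additional output $\bot$, that has the following properties.

(a) On every dataset, $\mathcal M^*$ satisfies (D1), exposes at most $n$ people, and obeys
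$$\mathbb P[|V|\ge r]\le\delta^r\qquad\text{for all }r\ge1 .$$
In particular, it is $(\epsilon,\delta)$-diversified.

(b) On every dataset $x$ without blanks,
$$d_{\mathrm{TV}}\big(\mathcal M^*(x),\mathcal M(\mathcal G_x)\big)\le2\Gamma(\mathcal G_x)+\delta ,$$
where $\Gamma$ is the total risk of $\mathcal M$ at level $\epsilon_0$.

Part (a) assumes nothing about $\mathcal M$ or the data. It concerns the event that *any* $r$ people are exposed, and carries no binomial factor. A mistaken belief about the risk of $\mathcal M$ can harm only utility.

### 4.1 The Case of Explicit Randomness

Suppose that $\mathcal M$ is $(\epsilon_0,\delta_0)$-differentially private under replacement. Then the error in (b) is at most $2n\delta_0+\delta$ on every dataset without blanks. Thus $\mathcal M^*$ imitates $\mathcal M$ run on a random subsample, without any distributional assumption.

### 4.2 The Case of Explicit and Implicit Randomness

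**Corollary 11.** For every record distribution $P$ such that $\mathcal M$ has $(\epsilon_0,\gamma)$-privacy at risk under $P^n$,
$$d_{\mathrm{TV}}\big(\mathcal M^*(P^{nL}),\mathcal M(P^n)\big)\le2\Gamma(P^n)+\delta\le2n\gamma+\delta .$$

*Proof.* Draw $x\sim P^{nL}$. The average of $\mathcal M(\mathcal G_x)$ is $\mathcal M(P^n)$. In the $i$th term of $\Gamma(\mathcal G_x)$, redrawing the same slot contributes zero. Redrawing a different slot gives a pair distributed as $(X,X^{(i)})$. Hence $\mathbb E\,\Gamma(\mathcal G_x)\le\Gamma(P^n)$. Now average (b) over $x$. ∎

The same $\mathcal M^*$ serves all such $P$. When $n\gamma$ is small, it inherits every accuracy guarantee of $\mathcal M$, with a small increase in the probability of error. This covers Laplace mechanisms calibrated to a sampled sensitivity (Rubinstein and Aldà, 2017; Dandekar et al., 2020), provided that their risk is small compared with $1/n$.

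### 4.3 The Case of the Gaussian Mechanism

For sums, no additional data is needed. Appendix B contains the proof.

**Theorem 12.** Let $q_1,\dots,q_k$ be adaptively chosen vector-valued queries that vanish on blanks. Suppose that $\sum_t\|q_t(z)\|_2^2\le\Delta^2$ for every record $z$ along every transcript. Put
$$\theta=\frac{\delta^4}{16},\qquad W=\frac{4\ln(4/\theta)}\epsilon,\qquad\sigma=\frac{6\Delta\sqrt{\ln(3/\delta)}}\epsilon .$$
Draw, once, independent secret weights $w_i$, equal to $1$ with probability $1-\theta$ and to each of $\pm W$ with probability $\theta/2$. Answer query $t$ by $\sum_iw_iq_t(x_i)+\mathcal N(0,\sigma^2I)$, with fresh noise. The transcript is $(\epsilon,\delta)$-diversified.

Except with probability $m\theta$, every weight is $1$ and this is the ordinary Gaussian mechanism. Its noise is within a constant factor of the classical calibration.

## 5 Compensation Budget for Diversified Risk

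### 5.1 Cost Model

Let $c:[0,\infty]\to[0,E]$ be a nondecreasing compensation schedule. The total claim on the steward is $B\triangleq\sum_ic(|\mathcal C_i|)$. She seeks a budget that covers $B$ except with probability $\beta$.

**Corollary 13.** On every dataset, each of the following holds with probability at least $1-\beta$.

(a) For the mechanism of Theorem 10, $B\le m\,c(\epsilon)+E\lfloor\ln(1/\beta)/\ln(1/\delta)\rfloor$.

(b) For any $(\epsilon,\delta)$-diversified mechanism with $\delta\le m^{-2}$, if $c$ is $E$-Lipschitz, then $B\le m\,c(\epsilon)+4E\ln(e/\beta)/\ln(1/\delta)$.

*Proof.* By (D1), $B\le m\,c(\epsilon)+E|V|$, which gives (a).

For (b), combine $\min(1,s)\le2(1-e^{-s})$ with (1) to get $B\le m\,c(\epsilon)+2E\,\mathbb E[|F|\mid Y]$. By (2), $\mathbb E\,\delta^{-|F|/2}\le(1+\sqrt\delta)^m\le e$. The inequalities of Jensen and Markov then give $\mathbb P[\mathbb E[|F|\mid Y]>t]\le e\,\delta^{t/2}$. Take $t=2\ln(e/\beta)/\ln(1/\delta)$. ∎

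### 5.2 Illustration

Dandekar et al. use $c(s)=Ee^{-1/s}$, which is $E$-Lipschitz, with $E=5500$ dollars. Take one million stakeholders, $\epsilon=0.1$ and $\delta=0.01$. A per-person risk of $0.01$ permits a total claim of 5.5 billion dollars with probability $0.01$. Under Theorem 10, a budget of 272,000 dollars suffices except with probability $10^{-9}$. Of this amount, 22,000 dollars cover four full claims.

## 6 Balancing Utility and Privacy

We now show that the additional records are necessary. Appendix C contains the proof.

**Theorem 14.** Let $r\ge40$ and $n\ge4r$. There are record distributions $P_f$, indexed by the real polynomials $f$ of degree less than $r$, with the following properties.

(a) Let $\epsilon_0>0$ and $\delta_0=e^{-\epsilon_0(r-2)/2}$. Some mechanism on $n$ records is $(\epsilon_0,\delta_0)$-differentially private under both neighbouring relations and, under every $P_f^n$, has total risk at most $8r\delta_0$ and outputs $f$ except with probability $e^{-r/8}+\delta_0$.

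(b) Let a mechanism on $nL$ slots, $L\ge1$, output $f$ with probability at least $1/2$ under every $P_f^{nL}$. Suppose that on each dataset it has an $\epsilon$-failure set $F$ such that $\mathbb P[|F\cap I|\ge r]\le\beta$ whenever $|I|\le16rL$. Then
$$\beta\ge\big(\epsilon^2e^{-23\epsilon L}\big)^r .$$

We draw three consequences.

**The price of diversification.** For an $(\epsilon,\delta)$-diversified mechanism, a union bound allows $\beta=(44L\delta)^r$. Since $44\epsilon L\le e^{17\epsilon L}$, we obtain
$$L\ge\frac{\ln(\epsilon^3/\delta)}{40\,\epsilon}.$$
For $\delta\le\epsilon^4$ and $\epsilon_0\le1$, this matches Theorem 10 up to an absolute constant. Taking $\epsilon_0=\epsilon$ and $r$ large shows that the price must be paid even when the original mechanism is $(\epsilon,\delta)$-differentially private.

**Data against budget.** Suppose that the steward asks only that fewer than $r$ people be exposed, except with probability $\beta$. Let $40\le r\le n/4$, $\beta^{1/r}\le\epsilon^4/3$ and $\epsilon_0=1$. Apply Theorem 10 with $\delta=\beta^{1/r}$, and Theorem 14 with $F=V$. The factor by which her data must grow is, in the worst case over tasks,
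$$L=\Theta\!\left(\frac{\ln(1/\beta)}{r\,\epsilon}\right).$$
Data and reserves are thus inversely proportional. A single mechanism attains the optimal order of the exponent at all these values of $r$ simultaneously.

**Shrinking $\delta$ is no substitute.** For an $(\epsilon,\delta')$-differentially private mechanism, Markov's inequality allows $\beta=16L\delta'$. Take $r=40$, $\delta'=\delta^n$ and $n$ large. Then $L=\Omega(n\lambda/\epsilon)$. This task needs $\Omega(n^2\lambda/\epsilon)$ records under $(\epsilon,\delta^n)$-differential privacy, whereas Theorem 10 uses $O(n\lambda/\epsilon)$.

## 7 Related Work

**Refinements of differential privacy.** Catastrophic failure is a familiar objection to $\delta$, and one motivation for Rényi differential privacy (Mironov, 2017). That definition controls the tail of each person's loss. The Gaussian example of Section 3 shows that it still permits collective failure. The losses $\mathcal C_i$ are the ex-post per-instance losses of Redberg and Wang (2021). Burchard et al. (2019) combine individual risks in a heuristic that treats failures as independent. Steinke, Nasr and Jagielski (2023) bound the number of correct membership guesses, with an additive term linear in $\delta$. Hall et al. (2013) and Triastcyn and Faltings (2020) average privacy over the data. We know of no earlier general method that makes joint failures decay geometrically.

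**Transformations of mechanisms.** Bun et al. (2023) reduce $\delta$ for statistical tasks with finite output spaces, at a near-quadratic cost in records. Ghazi et al. (2023) obtain user-level privacy by testing privacy under deletions. Cummings and Durfee (2020) enforce bounded sensitivity by a recursion over subsets. Linder et al. (2025) and Steinke and Steinke (2026) privatise black-box functions by evaluating them on subsets. These results give per-person guarantees. Our recursion is closest to that of Cummings and Durfee. It acts on densities and permits violations at a price for each person affected.

**Techniques.** The term *spread* comes from work on sunflowers and thresholds (Alweiss et al., 2021; Frankston et al., 2021). Conditioning on a maximising set to restore spreadness is standard there and in lifting theorems (Göös, Pitassi and Watson, 2017). We use it as a strategy in a deletion game. Lemma 16 follows the coordinate-by-coordinate analysis of Rogers et al. (2016). The task of Theorem 14 is based on Shamir's secret sharing (1979). Its private solution is the usual stability test (Dwork and Lei, 2009; Thakurta and Smith, 2013), and Singhal and Steinke (2021) solve a similar problem for subspaces.

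**Cost models.** Ghosh and Roth (2011) and Hsu et al. (2014) price a privacy level fixed in advance. Dandekar et al. (2020) price the probability of exceeding it. Chakraborty, Liu and Hasnain (2026) estimate quantiles of privacy loss by simulation. Corollary 13 bounds quantiles of the total claim on every dataset.

## 8 Conclusion and Future Works

Small individual privacy risk can always be diversified. The optimal worst-case price is a factor of order $\ln(1/\delta)/\epsilon$ in data, and for the Gaussian mechanism a constant factor in noise suffices.

We leave open an efficient version of Theorem 10, its sharp constant, and a version for interactive mechanisms with hidden state. Corollary 11 also relies on independent records, although the privacy guarantee does not.

## Appendix A. Proof of Theorem 10 (Section 4)

Let $\Omega=[n]\times[L]$ be the set of slots. Put $K=e^{\epsilon_0}$ and $\eta=\delta^2$. A *transversal* $J=(J_1,\dots,J_n)$ contains one slot from each block, and we also regard it as a subset of $\Omega$. Let $O(x)$ be the set of occupied slots of $x$. In this appendix, $p$ denotes densities of the original mechanism.

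**Construction.** Define
$$u_x\triangleq L^{-n}\sum_{J\subseteq O(x)}p_{x_J}.$$
Then $u_{x^{-i}}\le u_x$ and $\int u_x\le1$. If $x$ has no blanks, $u_x$ is the density of $\mathcal M(\mathcal G_x)$.

By recursion on $|O(x)|$, and pointwise in the output, define
$$g_x\triangleq\max_{T\subseteq O(x),\ |T|\le n}\ \min\Big\{\eta^{|T|}u_x,\ \min_{i\in O(x)\setminus T}e^\epsilon g_{x^{-i}}\Big\},\tag{5}$$
where an empty minimum is $+\infty$. Let $Z_x=\int g_x$. The mechanism $\mathcal M^*(x)$ has density $g_x/(Z_x+\delta)$ and outputs $\bot$ with probability $\delta/(Z_x+\delta)$.

The recursion is positively homogeneous in the densities, so the resulting law does not depend on the dominating measure. On standard Borel spaces the densities can be chosen jointly measurable, so $\mathcal M^*$ is a Markov kernel.

Equation (5) describes a game. Before each move, the steward shields a set $T$ of slots. Her opponent either blanks an unshielded slot and pays her a factor $e^\epsilon$, or stops and charges her a factor $\eta$ for each shield.

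**Lemma 15.** Let $H_x=\{i\in O(x):g_x>e^\epsilon g_{x^{-i}}\}$. Then $|H_x|\le n$ and $g_x\le\eta^{|H_x|}u_x$. Moreover, $g_{x^{-j}}\le g_x$ for all $j$.

*Proof.* A maximising set in (5) must contain $H_x$. This proves the first two claims.

For the last, use induction on $|O(x)|$ and assume $j\in O(x)$. Let $T$ be a maximising set for $x^{-j}$, and use it in (5) for $x$. We check that every term of the minimum is at least $g_{x^{-j}}$.

- The first term satisfies $\eta^{|T|}u_x\ge\eta^{|T|}u_{x^{-j}}\ge g_{x^{-j}}$.
- The term $i=j$ equals $e^\epsilon g_{x^{-j}}$.
- For any other $i\in O(x)\setminus T$, induction and the choice of $T$ give $e^\epsilon g_{x^{-i}}\ge e^\epsilon g_{x^{-\{i,j\}}}\ge g_{x^{-j}}$. ∎

**Proof of part (a).** Lemma 15 gives $g_{x^{-i}}\le g_x\le e^\epsilon g_{x^{-i}}+\eta u_x$. Integrating and using $\eta\le(e^\epsilon-1)\delta$, we get
$$Z_{x^{-i}}+\delta\le Z_x+\delta\le e^\epsilon(Z_{x^{-i}}+\delta).$$
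The right inequality, together with $g_{x^{-i}}\le g_x$, proves (D1) at every output, including $\bot$. The left inequality shows that $\bot$ exposes nobody, and that $V\subseteq H_x$ at every other output. Hence $|V|\le n$, and for $r\ge1$,
$$\mathbb P[|V|\ge r]\le\frac1\delta\int\eta^ru_x\le\delta^{2r-1}\le\delta^r .\qquad∎$$

For part (b), we must show that (5) discards little mass. Fix a dataset $x$ without blanks and an output $y$. Let $J$ be a uniform transversal, and let $J^{(i)}$ be $J$ with its $i$th slot redrawn. Put
$$w(J)=p_{x_J}(y),\qquad\bar w=\mathbb E\,w(J)=u_x(y),\qquad D=\sum_{i=1}^n\mathbb E\big(w(J)-Kw(J^{(i)})\big)_+ .$$
The integral of $D$ over $y$ is $\Gamma(\mathcal G_x)$.

**Lemma 16.** There is a function $v$ on transversals with $0\le v\le w$ and $\bar v\triangleq\mathbb E\,v(J)\ge\bar w-D$, such that
$$\mathbb E\big[v(J)\,\mathbf 1[T\subseteq J]\big]\le\bar w\,(K/L)^{|T|}\qquad\text{for all }T\subseteq\Omega .$$

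*Proof.* Let $w_i=\mathbb E[w(J)\mid J_1,\dots,J_i]$ and $\rho_i=w_i/w_{i-1}$, with $0/0=0$. Then $w=\bar w\prod_i\rho_i$. Define
$$v=\bar w\prod_{i=1}^n\min(\rho_i,K).$$
Clearly $0\le v\le w$. Where $w>0$, we have $w-v\le w\sum_i(1-K/\rho_i)_+$. Since $\rho_i$ depends only on $J_1,\dots,J_i$, it follows that
$$\bar w-\bar v\le\sum_i\mathbb E(w_i-Kw_{i-1})_+ .$$
Now $w_i-Kw_{i-1}=\mathbb E[w(J)-Kw(J^{(i)})\mid J_1,\dots,J_i]$. By Jensen's inequality, the sum is at most $D$.

For the last claim, we may assume that $T$ meets each block at most once, since the expectation is otherwise zero. Average over $J_n,J_{n-1},\dots,J_1$ in this order. A block that meets $T$ contributes a factor at most $K/L$. Any other block $i$ contributes at most $\mathbb E[\rho_i\mid J_1,\dots,J_{i-1}]\le1$. ∎

**Lemma 17.** If $\bar v\ge\bar w/2>0$, then $g_x(y)\ge\bar v$.

*Proof.* Set $b=\epsilon/(10\lambda)$ and $a=-\ln(1-b)$. The assumption on $L$ gives $K/(bL)\le1/4$. Since $b\le1/10$, we have $a\le b/(1-b)\le\epsilon/(9\lambda)$. Also,
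$$\ln\frac1{\eta b}=2\lambda+\ln\frac3\epsilon+\ln\frac{10\lambda}3\le5\lambda .$$
Since $\lambda>1$ and $1+5/\ln2<9$, these bounds give
$$a\left(1+\frac{\ln(1/(\eta b))}{\ln2}\right)\le\epsilon .\tag{6}$$

For disjoint $R,T\subseteq\Omega$, define
$$\mu(R,T)=\mathbb E\big[v(J)\,\mathbf 1[T\subseteq J,\ J\cap R=\emptyset]\big],\qquad\Psi(R)=\max_{T\subseteq\Omega\setminus R}b^{-|T|}\mu(R,T).$$
Call $R$ *tenable* if $\Psi(R)\ge e^{-a|R|}\bar v$. The empty set is tenable. It therefore suffices to prove that
$$g_{x^{-R}}(y)\ge e^{-\epsilon|R|}\,\bar v\qquad\text{for every tenable }R.\tag{7}$$

We use downward induction on $|R|$. The set $\Omega$ is not tenable, so the base case is vacuous. Let $R$ be tenable, and let $T$ attain $\Psi(R)$. As $\mu(R,T)>0$, the set $T$ lies in a transversal, and so $|T|\le n$. We use $T$ in (5) for the dataset $x^{-R}$, and bound both kinds of term.

*The opponent blanks a slot.* Let $i\notin R\cup T$. Maximality of $T$ gives $\mu(R,T\cup\{i\})\le b\,\mu(R,T)$. Hence
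$$\mu(R\cup\{i\},T)=\mu(R,T)-\mu(R,T\cup\{i\})\ge e^{-a}\mu(R,T).$$
Thus $R\cup\{i\}$ is tenable. By induction, $e^\epsilon g_{x^{-(R\cup\{i\})}}(y)\ge e^{-\epsilon|R|}\bar v$.

*The opponent stops.* By Lemma 16,
$$e^{-a|R|}\bar v\le\Psi(R)\le\bar w\Big(\frac K{bL}\Big)^{|T|}\le2\bar v\,4^{-|T|}.$$
If $T\ne\emptyset$, the right side is at most $\bar v\,2^{-|T|}$. So in all cases $|T|\le a|R|/\ln2$. Since $v\le w$, we have $u_{x^{-R}}(y)\ge\mu(R,T)=b^{|T|}\Psi(R)$. Using (6),
$$\eta^{|T|}u_{x^{-R}}(y)\ge(\eta b)^{|T|}e^{-a|R|}\bar v\ge e^{-\epsilon|R|}\bar v .$$

Every term of the minimum in (5) is thus at least $e^{-\epsilon|R|}\bar v$. This proves (7). ∎

**Proof of part (b).** If $D<\bar w/2$, Lemmas 16 and 17 give $g_x(y)\ge\bar w-D$. Otherwise $\bar w-2D\le0$. In both cases $g_x(y)\ge u_x(y)-2D$. Integrating over $y$ gives $Z_x\ge1-2\Gamma(\mathcal G_x)$.

Since $g_x\le u_x$ and $Z_x\le1$, the densities of $\mathcal M^*(x)$ and $\mathcal M(\mathcal G_x)$ are both at least $g_x/(1+\delta)$. Their total variation distance is therefore at most
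$$1-\frac{Z_x}{1+\delta}\le1-Z_x+\delta\le2\Gamma(\mathcal G_x)+\delta .\qquad∎$$

## Appendix B. Proof of Theorem 12 (Section 4.3)

Let $\Lambda=\ln(4/\theta)\le4\ln(3/\delta)$. Then $\epsilon W=4\Lambda$, $W\ge2$ and $\Delta^2/\sigma^2\le\epsilon/(2W)$.

Fix $i$, the other weights and a transcript. The transcript determines all the queries, once any coins of the analyst are fixed. As a function of $w_i=w$, its density has the form
$$\ell(w)=\ell(0)\exp(sw-\chi w^2/2),\qquad\chi=\sum_t\frac{\|q_t(x_i)\|_2^2}{\sigma^2}\le\frac\epsilon{2W},$$
for some real $s$. Here $\ell(0)$ is the density under $x^{-i}$. Note that $\chi/2\le\epsilon/8$ and $\chi W^2/2\le\Lambda$.

*Condition (D1).* If $|s|\le\epsilon/2$, then $1-\theta\ge e^{-\epsilon/8}$ gives $(1-\theta)\ell(1)\ge e^{-\epsilon}\ell(0)$. If $|s|>\epsilon/2$, then
$$\tfrac\theta2\max\{\ell(W),\ell(-W)\}\ge\tfrac\theta2e^{2\Lambda-\Lambda}\ell(0)=2\ell(0).$$
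In both cases, the average of $\ell(w_i)$ is at least $e^{-\epsilon}\ell(0)$. Averaging over the other weights proves (D1).

*Condition (D2).* If $s\le\epsilon$, then $\ell(1)\le e^\epsilon\ell(0)$. If $s>\epsilon$, then
$$\ell(W)/\ell(1)\ge e^{\epsilon(W-1)-\Lambda}\ge e^\Lambda=4/\theta .$$
In both cases,
$$(1-\theta)\ell(1)\le e^\epsilon\ell(0)+\tfrac12\cdot\tfrac\theta2\,\ell(W).$$
Averaging over the other weights gives (4) for the $\theta$-spread set $A=\{i:w_i\ne1\}$. Lemma 6 applies, and $2\theta^{1/4}=\delta$. ∎

## Appendix C. Proof of Theorem 14 (Section 6)

With probability $4r/n$, a record from $P_f$ is a point $(\xi,f(\xi))$ with $\xi$ uniform on $[0,1]$. Otherwise it is a fixed symbol $*$.

**Proof of part (a).** Score each polynomial of degree less than $r$ by the number of records on its graph. Let $G(x)$ be the difference between the scores of the two best polynomials, which is zero in a tie. Release the best polynomial if it is unique and $G(x)+\mathrm{Lap}(2/\epsilon_0)>r$. Otherwise output $\bot$.

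Between neighbours, each score changes by at most $1$, so $G$ changes by at most $2$. If either gap is at least $3$, both datasets have the same unique best polynomial. The outputs are then $\epsilon_0$-indistinguishable, by the guarantee of the Laplace mechanism. If both gaps are at most $2$, both outputs are $\bot$ except with probability $\delta_0$. This proves differential privacy.

A term of the total risk vanishes when the old and the redrawn record are both $*$. Hence $\Gamma\le n\cdot(8r/n)\cdot\delta_0=8r\delta_0$.

By the Chernoff bound, the sample contains at least $3r$ points except with probability $e^{-r/8}$. Their abscissae are almost surely distinct, so any other polynomial passes through fewer than $r$ of them. Then $G>2r$, and $f$ is released except with probability $e^{-\epsilon_0r/2}\le\delta_0$. ∎

**Proof of part (b).** Give $f$ independent standard Gaussian coefficients. The set of slots that hold points is independent of $f$ and has expected size $4rL$. By Markov's inequality, its size exceeds $16rL$ with probability at most $1/4$. Hence there is a set $U$ of size $u\le16rL$ such that, given that the points occupy exactly $U$, the mechanism succeeds with probability at least $1/4$. Condition on this event.

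For $t\le u$, choose a uniform subset $I\subseteq U$ of size $t$ and blank the slots of $U\setminus I$. Let $h_t$ be the probability that the mechanism then outputs $f$. We have $h_u\ge1/4$. Given fewer than $r$ points, the conditional law of $f$ has no atoms. Thus $h_t=0$ for $t<r$, and in particular $u\ge r$.

Let $r\le t\le u$. Fix $f$, $I$ and the resulting dataset $x$. Apply Definition 4 to the event $\{f\}$ and sum over $i\in I$:
$$e^\epsilon\sum_{i\in I}\mathbb P[\mathcal M(x^{-i})=f]\ \ge\ \mathbb E\big[\mathbf 1[Y=f]\,|I\setminus F|\big]\ \ge\ (t-r+1)\big(\mathbb P[Y=f]-\beta\big).$$
Removing a uniform element from $I$ leaves a uniform subset of size $t-1$. Averaging therefore gives
$$h_t\le\beta+e^\epsilon\,\frac t{t-r+1}\,h_{t-1}.$$
All the multipliers are at least $1$, and $\prod_{t=r}^u\frac t{t-r+1}=\binom u{r-1}\le(eu/r)^r\le(44L)^r$. It follows that
$$\tfrac14\le h_u\le u\,\beta\,e^{\epsilon u}(44L)^r .$$
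Since $4u\le64rL\le(2L)^r$, we get $\beta\ge(88L^2e^{16\epsilon L})^{-r}$. Finally, $z\le e^{z/e}$ with $z=\sqrt{88}\,\epsilon L$ gives $88L^2\le\epsilon^{-2}e^{7\epsilon L}$. Hence $\beta\ge(\epsilon^2e^{-23\epsilon L})^r$. ∎
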